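\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\pt}{\mathrm{pt}}

\begin{document}

\title{A Note on Locating the Global Suprema of Band-Limited Spherical Random Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many exact observations of a band-limited Gaussian field on $S^2$ are needed to locate its global maximum to within a wavelength. For a random spherical harmonic of degree $L\to\infty$, the threshold is half the dimension: $(1+\varepsilon)L$ point evaluations, made in two rounds, succeed with probability tending to one, whereas $k$ adaptive linear measurements succeed with probability at most $k/L+o(1)$. For a flat spectrum on $W$ consecutive multipoles, with $L/W$ larger than every power of $\log L$, the threshold is the fraction $\log(L/W)/(2\log L)$ of the dimension. If also $W\to\infty$, the optimal probability of success below the threshold is asymptotically the ratio of budget to threshold. For needlet fields, the number of linear measurements required is of order $L^2/\log L$. In all these cases we also find, up to $o(\sqrt{\log L})$, the largest expected height that a given budget can reach.

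\begin{itemize}
\item Keywords and Phrases: Spherical Random Fields, Suprema, Needlets, Adaptive Sampling, Sharp Thresholds

\item AMS Classification: 60G60; 60G70, 62L05, 33C55
\end{itemize}
\end{abstract}

\section{Introduction}

Much is known about the height of the maximum of a smooth Gaussian field (\cite{AT}, \cite{AW}). This note is about the amount of information needed to find where it is attained. Let $f$ be a centred Gaussian field on the unit sphere $S^2$, with covariance
\begin{equation}
\rho(x,y)=\sum_{L\le\ell<L+W}w_\ell P_\ell(\langle x,y\rangle),\qquad \sum_\ell w_\ell=1,\qquad 0\le w_\ell\le \frac{C_0}{W}. \label{model}
\end{equation}
Here $P_\ell$ are the Legendre polynomials, $C_0$ is fixed and $L\to\infty$; the bandwidth $1\le W\le 4L$ and the weights may depend on $L$. We write
\[
n:=W(2L+W),\qquad R:=L/W,
\]
so that $n$ is the number of spherical harmonics in the band. We have two models in mind.

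\begin{itemize}
\item \emph{Flat bands}: $w_\ell=(2\ell+1)/n$, see \cite{Z}. The case $W=1$ is the random spherical harmonic of degree $L$.

\item \emph{Needlet fields}: $w_\ell$ is proportional to $b^2(\ell/2^j)(2\ell+1)C_\ell$, where $b\not\equiv0$ is smooth and supported in $[\frac12,2]$, and $C_\ell$ is comparable to a fixed power of $\ell$. Here $L=2^{j-1}$ and $W=3L$.
\end{itemize}

Marinucci and Vadlamani \cite{MV} proved that the supremum of a needlet field has order $\sqrt{\log L}$ and is at least $(1-o(1))\sqrt{4\log L}$. For random spherical harmonics, the order of the supremum is in \cite{BL}, and exact formulae for its far tail are in \cite{FA}. The lower bound in \cite{MV} comes from reading the field on a net of nearly $L^2$ points. This raises the question we study: how much of the field must be read to find its supremum, if each observation may depend on the earlier ones?

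A \emph{linear strategy} with budget $k$ observes the exact values of $k$ linear functionals of $f$, each chosen on the basis of the previous answers and of independent randomness, and then outputs a point $\widehat x$. It is \emph{pointwise} if all the functionals are point evaluations. It \emph{succeeds} if $\widehat x$ lies within distance $1/L$ of a global maximizer of $f$. Let $S_\pt(k)\le S_\lin(k)$ be the suprema of the probability of success over the two classes, and let $V_\pt(k)\le V_\lin(k)$ be the suprema of $\E f(\widehat x)$. A budget of $n$ determines the whole field. Our main result identifies the fraction of this budget that is needed.

\begin{theorem}\label{T1}
Consider flat bands such that
\begin{equation}
\log R/\log\log L\to\infty, \label{narrow}
\end{equation}
and put
\[
\kappa:=\frac{\log R}{2\log L},\qquad k^*:=\kappa n .
\]
Let $k/k^*\to p\in[0,\infty)$. Then $\limsup S_\lin(k)\le p$, and if $p>1$ then $S_\pt(k)\to1$. If moreover $W\to\infty$, then for every $p$
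\[
\lim S_\pt(k)=\lim S_\lin(k)=\min\{p,1\}.
\]
\end{theorem}

For a random spherical harmonic, $k^*=(2L+1)/2$. For $W\sim L^\gamma$ with $0<\gamma<1$, we have $k^*\sim(1-\gamma)n/2$. Needlet fields lie at the end of this scale, where the fraction vanishes.

\begin{theorem}\label{T2}
For needlet fields, $S_\lin(k)\to0$ if $kL^{-2}\log L\to0$, and $S_\lin(k)\to1$ if $kL^{-2}\log L\to\infty$.
\end{theorem}

The last result describes what smaller budgets can achieve.

\begin{theorem}\label{T3}
For any weights satisfying (\ref{model}), uniformly in $k\ge4$, both $V_\pt(k)$ and $V_\lin(k)$ equal
\[
\sqrt{2\log N}+o(\sqrt{\log L}),\qquad N:=\min\{k^2,\,kR,\,L^2\}.
\]
\end{theorem}

Thus for needlet fields no strategy reaches the first order of the supremum with fewer than $L^{2-o(1)}$ observations, and in this sense the nets of \cite{MV} are optimal. For a random spherical harmonic, on the other hand, $k\le L$ well placed evaluations are worth a net of $k^2$ points.

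The maximization of Gaussian sample paths from queries is the subject of Bayesian optimization. The results we know of, such as \cite{GAOS}, \cite{Sc} and \cite{RLWP}, give bounds or rates with unmatched constants, rather than thresholds at high frequency; see also \cite{BGZ} for two-stage location of a maximum in regression. Closest to our problem is the search for a single large coordinate by adaptive noisy linear measurements, which is understood up to constant factors (\cite{ACD}, \cite{DA}, \cite{MN}). Theorem \ref{T2} is an analogue of those results. Its negative half uses an averaging argument in the spirit of \cite{ACD}, and its positive half combines the hashing of \cite{CCF} with successive elimination as in \cite{HCN}. We know of no earlier counterpart to Theorem \ref{T1}.

The value of $\kappa$ has a simple explanation. Evaluations at $qn$ random points explain a fraction $q$ of the variance nearly everywhere. They leave about $L^{2(1-q)}$ plausible sites for the maximum, and these can all be inspected once their number falls below $n$, that is, once $q>\kappa$. The main work is to show that adaptivity cannot improve on this. We use the truncated second moment method from the theory of detection (see for instance \cite{BI}), but we stop the likelihood of each site at its own random time and average these likelihoods into a matrix.

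We do not determine the limit in Theorem \ref{T1} for bounded $W$ and $0<p\le1$, the threshold for flat bands violating (\ref{narrow}), or the number of \emph{point} evaluations needed for needlet fields. Section 2 collects the geometric facts we need. The upper bounds on $S_\lin$ and $V_\lin$ are proved in Section 3, and the strategies giving the lower bounds are constructed in Section 4.

\section{Covariance Estimates and the Highest Peak}

Let $\sigma$ be the uniform probability measure on $S^2$ and $d$ the geodesic distance. An $\eta$-net is a maximal $\eta$-separated set. Constants $C,c>0$ do not depend on $L$ or on the strategy. With real spherical harmonics orthonormal in $L^2(\sigma)$, we have
\[
f(x)=\langle G,v_x\rangle,\qquad v_x:=\Big(\sqrt{w_\ell/(2\ell+1)}\,Y_{\ell m}(x)\Big)_{\ell,m},
\]
where $G$ is standard Gaussian in $\mathbb{R}^n$. Then $\langle v_x,v_y\rangle=\rho(x,y)$ and
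\[
\Sigma:=\int v_x\otimes v_x\,d\sigma(x)\le \frac{C}{LW}\,I .
\]
For flat bands $\Sigma=I/n$, whence $\int\rho(x,y)^2d\sigma(y)=1/n$.

Put $\lambda:=\sum_\ell w_\ell\,\ell(\ell+1)/2\asymp L^2$, so that $|v_x-v_y|\le\sqrt\lambda\,d(x,y)\le4L\,d(x,y)$. Define the linear map $J_x:\mathbb{R}^n\to\mathbb{R}\oplus T_xS^2$ by
\[
J_xG=(f(x),\lambda^{-1/2}\nabla f(x)).
\]
By isotropy $J_xJ_x^*=I$. We shall use Bernstein's inequalities for spherical polynomials $g$ of degree less than $5L$, namely $\|\nabla g\|_\infty\le5L\|g\|_\infty$ and $\|\nabla^ig\|_\infty\le CL^i\|g\|_\infty$ for $i\le3$. The classical bounds for $P_\ell$ and $P_\ell'$ (\cite{Sz}, Theorem 7.32.2) give
\begin{equation}
|\rho(x,y)|\le|J_xv_y|\le C\,(L\sin d(x,y))^{-1/2}. \label{decay}
\end{equation}

The first proposition limits the region on which a few measurements can be informative. It is an elementary weak-type relative of the spectral cluster bounds in \cite{FS}.

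\begin{proposition}
Assume (\ref{model}). Let $\Pi$ be an orthogonal projection of rank at most $k$, let $|e|\le1$ and $0<\delta\le1$. Then
\begin{equation}
\sigma\{x:|\Pi v_x|^2\ge\delta\}\le C\delta^{-4}L^{-2}\min\{k^2,kR\}, \label{small}
\end{equation}
\begin{equation}
\sigma\{x:|J_xe|\ge\delta\}\le C\delta^{-8}L^{-2},\qquad\int|J_xe|^2d\sigma(x)\le\frac{C}{LW}. \label{jet}
\end{equation}
\end{proposition}

\begin{proof}
Let $A$ be the set in (\ref{small}). Since $\sigma\{y:\sin d(x,y)<t\}\le t^2$, the bound (\ref{decay}) gives $\int_A\rho(x,y)^2d\sigma(y)\le C\sigma(A)^{1/2}/L$. By the Cauchy-Schwarz inequality for the Hilbert-Schmidt norm,
\[
\delta\sigma(A)\le\tr\Big(\Pi\int_Av_x\otimes v_x\,d\sigma\Big)\le\Big(k\iint_{A\times A}\rho^2\Big)^{1/2}\le C\sqrt{k/L}\;\sigma(A)^{3/4}.
\]
Also $\delta\sigma(A)\le\tr(\Pi\Sigma)\le Ck/(LW)$, and (\ref{small}) follows.

The squared gradient is the sum of the squares of the derivatives along the three generators of rotations. These preserve each multipole $\ell$ and have norm $\ell$ on it. Hence $|J_xe|^2=\sum_{i=0}^3\langle a_i,v_x\rangle^2$, with vectors $a_i$ independent of $x$ and $|a_i|\le C$. Now (\ref{jet}) follows from (\ref{small}) with $k=1$ and the bound on $\Sigma$.
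\end{proof}

For the rest of this section, $f$ is a flat band or a needlet field. If $W=1$ and $L$ is even, then $f$ is an even function; we set $\iota:=2$ and $\widetilde d(x,y):=\min\{d(x,y),d(-x,y)\}$. Otherwise the odd multipoles carry weight at least $c$, and we set $\iota:=1$ and $\widetilde d:=d$. For large $L$,
\begin{equation}
1-\rho(x,y)\ge c\min\{1,L^2\widetilde d(x,y)^2\}. \label{gap}
\end{equation}
Indeed, for $d\le a/L$ with $a$ small, this is Taylor's formula. For $a/L\le d\le\pi-a/L$, it follows from (\ref{decay}) and the locally uniform convergence of $P_\ell(\cos(t/\ell))$ to the Bessel function of order zero, whose modulus is less than one for $t>0$. In the remaining range we use evenness if $\iota=2$, and the negativity of the odd $P_\ell$ if $\iota=1$.

Let $M:=\max f$ and $u:=\sqrt{4\log L}$, and let $\phi$ be the standard Gaussian density. Let $h_0$ be the larger root of $2\lambda h\phi(h)=\iota$, and put $h_r:=h_0+r/u$. Note that $h_0=u+(\log u+O(1))/u$. We call $x$ a \emph{dominant peak} of $f$ if $\|\nabla^2f(x)+\lambda f(x)I\|\le L^2\sqrt u$ and
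\begin{equation}
f(y)\le f(x)-\min\{u^{-2},L^2\widetilde d(x,y)^2\}\quad\text{for all }y. \label{dom}
\end{equation}
The limit law below is of a familiar type (compare \cite{BH} for stationary fields). We include a proof because the correlations here decay slowly and return at the antipode.

\begin{proposition}\label{peak}
For flat bands and needlet fields, $\Prob(M\le h_r)\to\exp(-e^{-r})$ for all $r$. Moreover, the event
\[
\mathcal G:=\{f\text{ has a dominant peak }x^*,\ \ M\ge u+1/u,\ \ \|f\|_\infty\le2u\}
\]
has probability tending to one.
\end{proposition}

\begin{proof}
Fix $x$. Conditionally on $f(x)=h$ and $\nabla f(x)=0$, the field has the law of
\[
f^h:=h\rho(x,\cdot)+\bar f,\qquad\bar f(y):=f(y)-\langle J_xG,J_xv_y\rangle .
\]
Its Hessian at $x$ is $-\lambda hI$ plus a centred Gaussian matrix with entries of variance $O(L^4)$. Fix $a<b$. By the Kac-Rice formula (\cite{AW}, Chapter 6), the expected number of critical points with height in $(h_a,h_b]$ and with a given rotation-invariant property $\Psi$ is
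\[
\frac2\lambda\int_{h_a}^{h_b}\phi(h)\,\E\big[|\det\nabla^2f^h(x)|\one_{\Psi(f^h,x)}\big]dh=\iota\int_a^be^{-r}\,\Prob(\Psi(f^{h_r},x))\,dr+o(1).
\]
The same formula gives $\limsup\Prob(M>h_b)\le Ce^{-b}$.

Let $D:=\{y:L\sin d(x,y)\le u^8\}$, a union of two caps of radius $O(u^8/L)$. By Dudley's entropy bound (\cite{AT}, Theorem 1.3.3), the variable
\[
|J_xG|+\sup_D\big(|f|+|\bar f|+L^{-2}\|\nabla^2\bar f\|\big)
\]
has mean $O(\sqrt{\log u})$. It is thus at most $\sqrt u$ with probability tending to one. Suppose this is so, and let $h\in[h_a,h_b]$. As $\bar f$ and its gradient vanish at $x$, we have $|\bar f|\le\sqrt u\min\{1,L^2\widetilde d(x,\cdot)^2\}$ on $D$. So (\ref{gap}) gives $f^h\le h-\min\{1,L^2\widetilde d(x,\cdot)^2\}$ on $D$. Outside $D$, (\ref{decay}) gives $|f^h-f|\le Cu^{-3}\le u^{-2}$. Consequently, if $M\le h-2u^{-2}$ then $x$ is a dominant peak of $f^h$; and if $x$ is a global maximizer of $f^h$ then $M\le h+u^{-2}$.

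There are either $0$ or $\iota$ dominant peaks, and at least $\iota$ global maximizers. With $F_L(r):=\Prob(M\le h_r)$, we obtain
\begin{align*}
\int_a^be^{-r}F_L(r-2/u)\,dr-o(1)&\le\Prob(h_a<M\le h_b,\ f\text{ has a dominant peak})\\
&\le F_L(b)-F_L(a)\\
&\le\int_a^be^{-r}F_L(r+1/u)\,dr+o(1).
\end{align*}
Every subsequential limit $F$ of $F_L$ therefore solves $F'=e^{-r}F$ with $F(\infty)=1$, so $F(r)=\exp(-e^{-r})$. Letting $a\to-\infty$ and $b\to\infty$ shows that a dominant peak exists with probability tending to one. The other conditions in $\mathcal G$ follow from the limit law, applied to $f$ and $-f$.
\end{proof}

\section{Stopped Likelihoods and Upper Bounds}

We now bound what an arbitrary strategy can do.

\begin{proposition}\label{upper}
For flat bands satisfying (\ref{narrow}),
\begin{equation}
S_\lin(k)\le k/k^*+o(1). \label{U1}
\end{equation}
For needlet fields,
\begin{equation}
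S_\lin(k)\to0\quad\text{if }k=o(L^2/\log L). \label{U2}
\end{equation}
Under (\ref{model}), uniformly in $k\ge4$,
\begin{equation}
V_\lin(k)\le\sqrt{2\log N}+o(u). \label{U3}
\end{equation}
\end{proposition}

\begin{proof}
We begin with two steps that are shared by several parts of the proof.

\medskip\noindent\emph{Continuous time.}
By conditioning on its randomness, we may take the strategy to be deterministic. Once it has chosen $\widehat x$, let it also evaluate $f$ on a $1/(8L)$-net of the cap of radius $2/L$ around $\widehat x$. The budget becomes $k'=k+O(1)$.

Orthonormalize the measurement vectors in order, replacing any redundant one by a new direction, and continue until a basis $e_1,\dots,e_n$ is obtained. Each $e_i$ is a function of the $\langle G,e_j\rangle$ with $j<i$, so the variables $\langle G,e_i\rangle$ are independent standard Gaussians. Using independent Brownian bridges, write them as the increments $B_i-B_{i-1}$ of a Brownian motion with filtration $(\F_t)$. For $t\le n$ put
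\[
G_t:=\int_0^te_{\lceil a\rceil}\,dB_a,\qquad\Pi_t:=\int_0^te_{\lceil a\rceil}\otimes e_{\lceil a\rceil}\,da,
\]
and keep these constant after time $n$. Then $G_n=G$ and $\Pi_n=I$. The martingale $f_t(x):=\langle G_t,v_x\rangle$ has quadratic variation $q_t(x):=\langle v_x,\Pi_tv_x\rangle$.

For each $a\in\mathbb{R}^n$, the process $\exp(\mathrm i\langle a,G_t\rangle+\frac12\langle a,\Pi_ta\rangle)$ is a bounded martingale. Hence, for every stopping time $\tau$,
\begin{equation}
\text{given }\F_\tau,\quad G\text{ is Gaussian with mean }G_\tau\text{ and covariance }I-\Pi_\tau. \label{post}
\end{equation}
Finally, $\Pi_{k'}$ is a projection of rank at most $k'$, and the extra evaluations ensure that
\begin{equation}
q_{k'}(x)\ge3/4\quad\text{whenever }d(x,\widehat x)\le2/L. \label{seen}
\end{equation}

\medskip\noindent\emph{Reduction to a planted peak.}
Let $f$ be a flat band or a needlet field. Let $\tau_x$, $x\in S^2$, be stopping times such that $\tau_x\le k'$ whenever $q_{k'}(x)\ge3/4$. Fix $r_0>0$, and let $h=h_r$ with $|r|\le r_0+1$. All estimates below are uniform in $r$ and in the strategy. Write $\phi_\Gamma$ for the centred Gaussian density with covariance $\Gamma$, and set
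\[
s:=u^{-3},\qquad z:=(h,0)\in\mathbb{R}\oplus T_xS^2,\qquad Z(x):=\frac{\phi_{s^2I}(z-J_xG)}{\phi_{(1+s^2)I}(z)} .
\]
This is the likelihood ratio for a slightly blurred peak of height $h$ at $x$. By (\ref{post}),
\[
Z_t(x):=\E[Z(x)|\F_t]=\frac{\phi_{\Gamma_t(x)}(z-J_xG_t)}{\phi_{(1+s^2)I}(z)},\qquad\Gamma_t(x):=s^2I+J_x(I-\Pi_t)J_x^* .
\]
It is a continuous martingale with $Z_0(x)=1$. Define
\[
H(r):=\E\int Z(x)\,\one\{M\le h+u^{-2},\ \tau_x\le k'\}\,d\sigma(x).
\]
We claim that
\begin{equation}
\Prob(\text{success})\le(1+o(1))\int_{-r_0-1}^{r_0+1}e^{-r}H(r)\,dr+\Prob(M\notin[h_{-r_0},h_{r_0}])+o(1). \label{red}
\end{equation}

Suppose that $\mathcal G$ holds, that $M\in[h_{-r_0},h_{r_0}]$, and that the strategy succeeds. On the $\iota$ caps $\{x:\widetilde d(x,x^*)\le u^{-3}/L\}$ we have $\tau_x\le k'$, by (\ref{seen}) and, when $\iota=2$, the identity $v_{-x}=v_x$. On these caps, the Hessian bound at $x^*$ and Bernstein's inequalities give
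\[
|f(x)-M|\le Cu^{-5},\qquad|\nabla f(x)|\le(1+o(1))\lambda u\,\widetilde d(x,x^*).
\]
Integrate $\phi_{s^2I}(z-J_xG)$ over these caps and over $|h-M|\le u^{-2}$. Since $s=o(u^{-2})$ and $s/(u\sqrt\lambda)=o(u^{-3}/L)$, the result is at least
\[
(1-o(1))\,\iota\int_{\mathbb{R}^2}\frac{e^{-\lambda u^2|y|^2/(2s^2)}}{2\pi s^2}\,\frac{dy}{4\pi}=\frac{(1-o(1))\,\iota}{4\pi\lambda u^2}.
\]
On the other hand, $\phi_{(1+s^2)I}(z)\,dh=(1+o(1))\,\iota(4\pi\lambda u^2)^{-1}e^{-r}dr$. Taking expectations gives (\ref{red}).

\medskip\noindent\emph{Proof of (\ref{U1}).}
We may assume $k\le k^*$. By (\ref{narrow}), $u=R^{o(1)}$; also $\kappa u^2=2\log R$ and $\kappa\le\frac12$. Fix $0<\varepsilon<\frac14$ and put
\[
\bar q:=(1-3\varepsilon)\kappa,\qquad\Lambda:=R^{1-\varepsilon},\qquad\delta:=u^{-12}.
\]
Let $\tau_x$ be the first time that $q_t(x)=\bar q$, and let $\zeta_x$ be the first time, possibly infinite, that $Z_t(x)=\Lambda$. Set
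\[
\theta_x:=\tau_x\wedge\zeta_x,\qquad Y(x):=Z_{\theta_x}(x).
\]
Then $0\le Y(x)\le\Lambda$ and $\E Y(x)=1$.

\smallskip\noindent\emph{Step 1: the truncation is harmless.}
From $-(f(x)-h)^2/(2s^2)\le h(f(x)-h)+s^2h^2/2$ we get $Z(x)\le Cs^{-3}e^{hf(x)-h^2/2}$. Hence
\[
Z_{\tau_x}(x)\le Cs^{-3}\exp\big(hf_{\tau_x}(x)-h^2\bar q/2\big).
\]
The variable $f_{\tau_x}(x)$ is centred Gaussian with variance $\bar q$, since it is a continuous martingale stopped when its quadratic variation reaches $\bar q$. Moreover $h^2\bar q/2=(1-3\varepsilon+o(1))\log R$. Optional stopping and Doob's inequality give
\begin{align}
\E[Z(x)\one\{\zeta_x\le\tau_x\}]&=\Lambda\,\Prob(\zeta_x\le\tau_x)\le\Lambda^{-\varepsilon}\,\E Z_{\tau_x}(x)^{1+\varepsilon}\notag\\
&\le Cs^{-6}\Lambda^{-\varepsilon}e^{\varepsilon(1+\varepsilon)h^2\bar q/2}\le R^{-\varepsilon^2+o(1)}\to0. \label{trunc}
\end{align}

\smallskip\noindent\emph{Step 2: few pairs of sites are ever correlated.}
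Say that $x$ and $y$ are \emph{linked} if $\|J_y(I-\Pi_t)J_x^*\|>\delta$ for some $t$. This is a random symmetric relation. We claim that, for every outcome and every $x$,
\begin{equation}
\Lambda\,\sigma\{y:y\text{ is linked to }x\}\le C\Lambda\delta^{-10}L^{-2}\le Cu^{-4}/n. \label{link}
\end{equation}
The second inequality holds because $\Lambda/L^2\le CR^{-\varepsilon}/n$. For the first, note that $\tr(J_x\Pi_tJ_x^*)$ increases continuously from $0$ to $3$. Divide $[0,n]$ into $O(\delta^{-2})$ intervals on each of which it increases by at most $\delta^2/4$. If $t$ lies in the interval starting at $t'$, then $0\le\Pi_t-\Pi_{t'}\le I$, and so
\[
\|J_y(\Pi_t-\Pi_{t'})J_x^*\|^2\le\tr\big(J_x(\Pi_t-\Pi_{t'})J_x^*\big)\le\delta^2/4 .
\]
Thus any $y$ linked to $x$ satisfies $|J_ye|>\delta/4$, where $e$ is one of the three columns of one of the $O(\delta^{-2})$ matrices $(I-\Pi_{t'})J_x^*$. Now apply (\ref{jet}).

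\smallskip\noindent\emph{Step 3: the other pairs decouple.}
We show that
\begin{equation}
\E[Y(x)Y(y)]\le1+Cu^{-4}+\Lambda\,\E[Y(x)\one\{y\text{ is linked to }x\}]. \label{pair}
\end{equation}
For a stopping time $t$, let $\eta:=(z-J_xG_t,\,z-J_yG_t)$. By (\ref{post}),
\[
Z_t(x)Z_t(y)=\frac{\phi_{\Delta}(\eta)}{\phi_{(1+s^2)I}(z)^2},\qquad\E[Z(x)Z(y)|\F_t]=\frac{\phi_{\Delta'}(\eta)}{\phi_{(1+s^2)I}(z)^2}.
\]
Here $\Delta\ge s^2I$ is block diagonal with blocks $\Gamma_t(x)$ and $\Gamma_t(y)$, while $\Delta'$ has in addition the off-diagonal block $J_y(I-\Pi_t)J_x^*$ and its transpose. If that block has norm at most $\delta$, then $(1-u^{-6})\Delta\le\Delta'\le(1+u^{-6})\Delta$, and therefore
\[
|\log\phi_{\Delta'}(\eta)-\log\phi_\Delta(\eta)|\le Cu^{-6}\big(1+\langle\eta,\Delta^{-1}\eta\rangle\big).
\]
This is $O(u^{-4})$ when $\langle\eta,\Delta^{-1}\eta\rangle\le4u^2$, which is always the case at $t=0$. When $\langle\eta,\Delta^{-1}\eta\rangle>4u^2$, we have instead $Z_t(x)Z_t(y)\le Cs^{-6}e^{h^2-2u^2}\le u^{-4}$.

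If $\|J_yJ_x^*\|>\delta$, the two points are always linked and (\ref{pair}) is trivial. Otherwise the case $t=0$ gives $\E[Z(x)Z(y)]\le1+Cu^{-4}$. Let $\theta:=\theta_x\wedge\theta_y$ and
\[
A:=\{\|J_y(I-\Pi_\theta)J_x^*\|\le\delta\}\in\F_\theta .
\]
One of the two martingales is already stopped at time $\theta$, so optional stopping for the other gives $\E[Y(x)Y(y)|\F_\theta]=Z_\theta(x)Z_\theta(y)$. Hence
\[
\E[Y(x)Y(y)\one_A]\le(1+Cu^{-4})\,\E[Z(x)Z(y)]+u^{-4}\le1+Cu^{-4}.
\]
Outside $A$ the points are linked, and (\ref{pair}) follows.

\smallskip\noindent\emph{Step 4: the budget.}
Consider the random matrix
\[
T:=\int Y(x)\,v_x\otimes v_x\,d\sigma(x),\qquad\E T=I/n .
\]
By (\ref{pair}), (\ref{link}) and $\iint\rho^2=1/n$,
\[
\E\|T-I/n\|_{HS}^2=\iint\rho(x,y)^2\big(\E[Y(x)Y(y)]-1\big)\,d\sigma(x)\,d\sigma(y)\le Cu^{-4}/n .
\]
As $\tau_x\le k'$ implies $q_{k'}(x)\ge\bar q$, we have
\[
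U:=\int Y(x)\one\{\tau_x\le k'\}\,d\sigma(x)\le\frac{\tr(\Pi_{k'}T)}{\bar q}\le\frac{k'}{n\bar q}+\frac{\sqrt{k'}}{\bar q}\|T-I/n\|_{HS}.
\]
The last term has mean at most $C\kappa^{-1/2}u^{-2}\le C/u$. So, uniformly over all events $E$,
\begin{equation}
\E[U\one_E]\le\frac{k}{(1-3\varepsilon)k^*}\,\Prob(E)+o(1). \label{budget}
\end{equation}

\smallskip\noindent\emph{Step 5: removing the planted peak.}
Let $\xi$ be an independent standard Gaussian vector in $\mathbb{R}^3$. Given $\F_{\tau_x}$, the law of $G$ weighted by $Z(x)/Z_{\tau_x}(x)$ is its law conditioned on $J_xG+s\xi=z$. By (\ref{post}) and Gaussian regression, this is the conditional law of
\[
G^x:=G+(I-\Pi_{\tau_x})J_x^*\,\Gamma_{\tau_x}(x)^{-1}(z-J_xG-s\xi).
\]
Write $M^x:=\max_y\langle G^x,v_y\rangle$. The event $\{\tau_x\le k',\,\tau_x<\zeta_x\}$ belongs to $\F_{\tau_x}$, and on it $Z_{\tau_x}(x)=Y(x)$. Using (\ref{trunc}), we get
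\[
H(r)\le\E\int Y(x)\,\one\{\tau_x\le k',\ M^x\le h+u^{-2}\}\,d\sigma(x)+o(1).
\]
Let $y^*$ be a measurably chosen maximizer of $f$. The points $x$ linked to $y^*$ contribute $o(1)$ to this integral, by (\ref{link}). Those with $|z-J_xG-s\xi|>u^2$ contribute at most $C\Lambda e^{-cu^4}=o(1)$ in expectation. For all other $x$,
\[
|\langle G^x-G,v_{y^*}\rangle|\le\delta s^{-2}u^2=u^{-4},
\]
so that $M^x\le h+u^{-2}$ implies $M\le h+2u^{-2}$. By (\ref{budget}) and Proposition \ref{peak},
\[
H(r)\le\E[U\one\{M\le h+2u^{-2}\}]+o(1)\le\frac{k}{(1-3\varepsilon)k^*}\exp(-e^{-r})+o(1).
\]
Insert this in (\ref{red}) and use $\int e^{-r}\exp(-e^{-r})\,dr=1$. Letting $L\to\infty$, then $r_0\to\infty$ and $\varepsilon\to0$, proves (\ref{U1}).

\medskip\noindent\emph{Proof of (\ref{U2}).}
Now let $\tau_x$ be the first time that $\tr(J_x\Pi_tJ_x^*)=u^{-2}$. Then $(1-u^{-2})I\le\Gamma_{\tau_x}(x)\le(1+s^2)I$, whence $Z_{\tau_x}(x)\le Ce^{h|f_{\tau_x}(x)|}$. As $q_{\tau_x}(x)\le u^{-2}$, it follows that $\E Z_{\tau_x}(x)^2\le C$. By Markov's inequality and (\ref{jet}),
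\[
\int\Prob(\tau_x\le k')\,d\sigma(x)\le u^2\,\E\sum_{i\le k'}\int|J_xe_i|^2d\sigma(x)\le Cu^2k'/L^2\to0 .
\]
Hence $H(r)\le\int\E[Z_{\tau_x}(x)\one\{\tau_x\le k'\}]\,d\sigma\to0$ by the Cauchy-Schwarz inequality, and (\ref{red}) gives (\ref{U2}).

\medskip\noindent\emph{Proof of (\ref{U3}).}
Fix $0<\varepsilon<\frac1{16}$. Let $X$ be an $\varepsilon/L$-net, let $\tau_x$ be the first time that $q_t(x)=\varepsilon$, and put $X':=\{x\in X:\tau_x\le k'\}$. The caps of radius $\varepsilon/(2L)$ around the points of $X'$ are disjoint, and $q_{k'}\ge\varepsilon/4$ on them. So (\ref{small}) gives $|X'|\le C_\varepsilon N$. By (\ref{seen}), the point of $X$ nearest to $\widehat x$ belongs to $X'$. Thus
\[
f(\widehat x)\le5\varepsilon\|f\|_\infty+\max_{x\in X}f_{\tau_x}(x)+\max_{x\in X'}\big(f(x)-f_{\tau_x}(x)\big).
\]
Dudley's bound gives $\E\|f\|_\infty\le Cu$, and the second term has mean at most $\sqrt{2\varepsilon\log|X|}$. Since $\{x\in X'\}\in\F_{\tau_x}$, (\ref{post}) gives, for all $a>0$,
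\[
\E\sum_{x\in X'}e^{a(f(x)-f_{\tau_x}(x))}\le e^{a^2/2}\,\E|X'| .
\]
By Jensen's inequality, the third term has mean at most $\sqrt{2\log(C_\varepsilon N)}$. As $\varepsilon$ is arbitrary, (\ref{U3}) follows.
\end{proof}

\section{Random Designs and Lower Bounds}

Together with Proposition \ref{upper}, the next result proves Theorems \ref{T1}, \ref{T2} and \ref{T3}.

\begin{proposition}
For flat bands satisfying (\ref{narrow}), if $k/k^*\to p$ and either $p>1$ or $W\to\infty$, then
\begin{equation}
\liminf S_\pt(k)\ge\min\{p,1\}, \label{L1}
\end{equation}
and this is achieved with two rounds of evaluations. For needlet fields,
\begin{equation}
S_\lin(k)\to1\quad\text{if }kL^{-2}\log L\to\infty. \label{L2}
\end{equation}
Under (\ref{model}), uniformly in $k\ge4$,
\begin{equation}
V_\pt(k)\ge\sqrt{2\log N}-o(u). \label{L3}
\end{equation}
\end{proposition}

\begin{proof}
A \emph{design} is a finite set of points $y_i$. We write $\Pi$ for the projection onto the span of the $v_{y_i}$, and $q(x):=|\Pi v_x|^2$. Evaluating $f$ on the design reveals its conditional mean $\widehat f(x):=\langle G,\Pi v_x\rangle$, which has variance $q(x)$.

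\medskip\noindent\emph{Proof of (\ref{L1}).}
Fix $0<\varepsilon<\frac1{10}$.

\smallskip\noindent\emph{Step 1: the second round.}
Suppose $f$ has been evaluated on a deterministic design. We show that $o(k^*)$ further evaluations give success with probability at least
\begin{equation}
\sigma\{x:q(x)\ge(1+2\varepsilon)\kappa\}-o(1). \label{second}
\end{equation}
Let $X$ be a $u^{-2}/L$-net, so that $|X|\le CL^2u^4$. Call $x\in X$ \emph{eligible} if $q(x)\ge(1+\varepsilon)\kappa$, and a \emph{candidate} if in addition $\widehat f(x)\ge(1-\varepsilon/4)q(x)u$. As $\kappa u^2/2=\log R$, the expected number of candidates is at most
\[
|X|\,R^{-(1-\varepsilon/4)^2(1+\varepsilon)}\le Cnu^4R^{-\varepsilon/4}=o(k^*/u).
\]
With probability tending to one there are at most $k^*/u$ of them. In that case we evaluate them all and output the best; otherwise we give up.

The variable $\widehat f(x)-q(x)f(x)$ is independent of $f(x)$ and has variance at most $q(x)$. So the probability that some eligible $x$ with $f(x)\ge u$ fails to be a candidate is at most
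\[
|X|\,e^{-u^2/2}\,e^{-\varepsilon^2\kappa u^2/32}\le Cu^4R^{-\varepsilon^2/16}\to0 .
\]
On $\mathcal G$, choose $x^*$ at random among the $\iota$ maximizers; by isotropy it is uniformly distributed. The point $x_0\in X$ nearest to $x^*$ satisfies
\[
f(x_0)\ge M-Cu^{-3}\ge u,\qquad|q(x_0)-q(x^*)|\le Cu^{-2}=o(\kappa).
\]
Hence $x_0$ is among the evaluated candidates with probability at least (\ref{second}). In that case $f(\widehat x)>M-u^{-2}$, which implies success by (\ref{dom}).

\smallskip\noindent\emph{Step 2: a design for the whole sphere.}
Let $K:=\lfloor(1+4\varepsilon)k^*\rfloor$ and $\bar\kappa:=K/n\le0.7$. Take $y_1,\dots,y_K$ independent and uniform. A nonzero spherical polynomial vanishes only on a null set, so the $v_{y_i}$ are almost surely linearly independent. Thus $\int q\,d\sigma=\bar\kappa$, and $\E q(x)=\bar\kappa$ by isotropy.

Let $q^{(i)}$ correspond to the design with $y_i$ removed. Then $q(x)-q^{(i)}(x)=\langle a_i,v_x\rangle^2$ for a unit vector $a_i$. For any unit vector $a$, (\ref{jet}) with $\delta=R^{-1/10}$ gives
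\[
\int\langle a,v_x\rangle^4d\sigma\le\delta^2/n+C\delta^{-8}L^{-2}\le CR^{-1/5}/n .
\]
The Efron-Stein inequality now yields
\begin{equation}
\E\int(q-\bar\kappa)^2d\sigma\le\sum_{i\le K}\E\int(q-q^{(i)})^2d\sigma\le CR^{-1/5}=o(\kappa^2). \label{flat}
\end{equation}
So some design of $K$ points makes (\ref{second}) tend to one. Taking $\varepsilon$ small proves (\ref{L1}) for $p>1$.

\smallskip\noindent\emph{Step 3: a design for a cap.}
Let $W\to\infty$, and let $D$ be a fixed cap with $\sigma(D)=p'\in(0,1)$. From the random design of Step 2, retain the points $y_i\in D$ for which $q^{(i)}(y_i)\le\frac34$. By (\ref{flat}),
\[
\Prob\big(q^{(i)}(y_i)>\tfrac34\big)\le\E\,\sigma\{q>\tfrac34\}\to0 .
\]
The number $K'$ of retained points therefore satisfies $K'/K\to p'$ in probability. Let $\Pi'$ and $q'\le q$ correspond to the retained points. We check that little of the integral $\int q'd\sigma=K'/n$ comes from outside $D$.

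Each retained $v_{y_i}$ is at distance at least $\frac12$ from the span of the others. So $\Pi'=\sum v_{y_i}\otimes v_i'$, where the dual basis satisfies $|v_i'|\le2$. The matrix $A:=\int_{D^c}v_x\otimes v_x\,d\sigma$ satisfies $0\le A\le I/n$, whence $|Av_y|^2\le n^{-1}\int_{D^c}\rho(x,y)^2d\sigma(x)$. Therefore
\[
\E\int_{D^c}q'\,d\sigma=\E\tr(\Pi'A)\le2K\int_D|Av_y|\,d\sigma(y)\le2\bar\kappa\Big(n\iint_{D\times D^c}\rho^2\Big)^{1/2}.
\]
Now $n\rho(x,y)^2d\sigma(x)$ is a probability measure, and the recurrence for the Legendre polynomials gives
\[
n\int\langle x,y\rangle\,\rho(x,y)^2d\sigma(x)=\frac2n\sum_{\ell=L}^{L+W-2}(\ell+1)=1-\frac1W .
\]
This measure thus concentrates at $y$ as $W\to\infty$, and $\E\int_{D^c}q'd\sigma=o(\kappa)$.

Together with (\ref{flat}), this shows that $\kappa^{-1}\int_D(q-q')\,d\sigma\to0$ in probability. As $q-q'\ge0$, also $\kappa^{-1}\int_D|q'-\bar\kappa|\,d\sigma\to0$ in probability. So some design of $(p'+o(1))K$ points makes (\ref{second}) at least $p'-o(1)$. Taking any $p'<\min\{p,1\}$ and then $\varepsilon$ small completes the proof of (\ref{L1}).

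\medskip\noindent\emph{Proof of (\ref{L2}).}
Fix $0<\varepsilon<\frac12$. Let $X_0$ be a $1/(20L)$-net, and put $m_i:=2^{-i}|X_0|$. With probability at least $1-\varepsilon-o(1)$, the event $\mathcal G$ holds and
\[
\sum_{x\in X_0}e^{f(x)^2/4}\le2m_0/\varepsilon .
\]
Condition on such an $f$. The point $x_0\in X_0$ nearest to $x^*$ has $f(x_0)\ge u/2$. By Jensen's inequality, any nonempty $X\subset X_0$ with $|X|\le m_i$ satisfies
\[
\sum_{x\in X}f(x)^2\le4|X|\log\frac{2m_0}{\varepsilon|X|}\le C_\varepsilon(i+1)m_i .
\]

For $0\le i<7\log_2u$, we construct $X_{i+1}$ from $X_i$, giving up if $|X_{i+1}|>m_{i+1}$. Give each point of $X_i$ an independent random sign, and place it independently in one of
\[
\nu_i:=\lceil64\,C_\varepsilon(i+1)^3m_i/(\varepsilon u^2)\rceil
\]
bins, chosen uniformly. Measure the signed sum of $f$ over each bin. Let $X_{i+1}$ consist of the points whose bin has a sum exceeding $u/4$ in modulus.

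For a given $x\in X_i$, Chebyshev's inequality shows that the other points in its bin contribute more than $u/8$ in modulus with probability at most $\varepsilon/(i+1)^2$. This bounds the probability of losing $x_0$, and also the probability of keeping a given point with $|f(x)|\le u/8$. The points with $|f(x)|>u/8$ number at most $2m_0e^{-u^2/256}/\varepsilon\le m_i/4$. By Markov's inequality, round $i$ keeps $x_0$ and gives $|X_{i+1}|\le m_{i+1}$, except with probability $5\varepsilon/(i+1)^2$.

With probability at least $1-9\varepsilon$, we end with at most $m_0u^{-7}$ points, among them $x_0$. We evaluate $f$ on a $u^{-2}/L$-net of the cap of radius $1/L$ around each of them, and output the best point. As in Step 1, this succeeds. The total number of measurements is $\sum_i\nu_i+O(L^2u^{-3})\le C_\varepsilon'L^2/\log L$, and (\ref{L2}) follows.

\medskip\noindent\emph{Proof of (\ref{L3}).}
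It is enough to find a design of at most $k$ points and a nonempty $(\log L)/L$-separated set $X$, contained in a cap of radius $\frac1{10}$, such that
\begin{equation}
|X|\ge cN/\log^4L,\qquad\max_{x\in X}|v_x-\Pi v_x|=o(1). \label{goal}
\end{equation}
Indeed, by (\ref{decay}) the increments of $\widehat f$ between distinct points of $X$ then have variance $2-o(1)$. If $\widehat x$ maximizes $\widehat f$ on $X$, the Sudakov-Fernique comparison with independent variables gives
\[
\E f(\widehat x)=\E\max_X\widehat f\ge\sqrt{2\log N}-o(u).
\]

If $N\le k\log^2L$, take for $X$ a separated set of $\min\{k,\lfloor cL^2/\log^2L\rfloor\}$ points, and use $X$ itself as the design. Otherwise both $k$ and $R$ exceed $\log^2L$, and we put
\[
\alpha:=\frac{\min\{k,R\}}{L\log L},\qquad\beta:=\min\Big\{\Big(\frac{k\alpha}{L\log L}\Big)^{1/2},\frac1{10}\Big\}.
\]
Then $L\alpha\to\infty$, $W\alpha\to0$, $\alpha\le\beta$ and $L^2\beta^2\ge N/\log^2L$. For $1/\ell\le\vartheta\le\pi/2$, Hilb's formula (\cite{Sz}, Theorem 8.21.6) gives
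\[
P_\ell(\cos\vartheta)=\Big(\frac{2}{\pi\ell\sin\vartheta}\Big)^{1/2}\Big\{\cos\big((\ell+\tfrac12)\vartheta-\tfrac\pi4\big)+O\Big(\frac1{\ell\vartheta}\Big)\Big\}.
\]
Hence the kernel $\psi(x,y):=(2\pi L/\alpha)P_L(\langle x,y\rangle)\one\{d(x,y)\le\alpha\}$ satisfies, uniformly for $\ell$ in the band,
\[
\int\psi(x,y)P_\ell(\langle x,y\rangle)\,d\sigma(y)=1+o(1),\qquad\int\psi(x,y)^2d\sigma(y)\le CL/\alpha .
\]
By the Funk-Hecke formula, $|\int\psi(x,y)v_y\,d\sigma(y)-v_x|=o(1)$.

We discretize this integral by Maurey's empirical method. Let $D\subset D'$ be concentric caps of radii $\beta$ and $2\beta$, and take $y_1,\dots,y_k$ independent and uniform in $D'$. For $x\in D$, the vector $k^{-1}\sigma(D')\sum_i\psi(x,y_i)v_{y_i}$ lies in the range of $\Pi$. Its mean is $\int\psi(x,y)v_y\,d\sigma(y)$, and its total variance is at most $C\beta^2L/(\alpha k)\le C/\log L$. So $\E|v_x-\Pi v_x|^2=o(1)$ uniformly on $D$. For some realization of the design, $|v_x-\Pi v_x|=o(1)$ on at least half the points of a $(\log L)/L$-net of $D$. These points satisfy (\ref{goal}), which proves (\ref{L3}).
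\end{proof}

\end{document}
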